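# Minimax Confidence Intervals for the Return in Discrete Markov Decision Processes with $n$ Samples per State

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how narrow a confidence interval for the discounted return of a fixed policy can be when the transition kernel is seen only through $n$ samples per state. The state space is finite or countable and the rewards are known and bounded. Bounds $K$ and $\sigma$ are given on the one-step deviation and the conditional standard deviation of the value function. Let $H=\gamma/(1-\gamma)\ge1$. At any fixed confidence level of at least 90%, we find the minimax radius up to constant factors, for all $n,H,K,\sigma$ and all numbers of states. Besides the expected terms $\sigma\sqrt H$ and $\sigma H/\sqrt n$, it has a third term, caused by states at which the empirical chain gets stuck. When this term dominates and $n\to\infty$, we find the exact leading constant.

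For example, suppose that only $K$ is given, the number of states is unrestricted, $H\to\infty$ and $n=o(\log^2H)$. Then the minimax radius is $(1+o(1))KH\min\{1,H^{1/n}-1\}$, so $\log_2H$ samples per state are asymptotically no better than one. Intervals centered at the plug-in value function attain our rates. Finally, for $m$ states and $\log m\le n\le H$, we show that existing intervals, when built from a sup-norm error bound valid over the same class, are wider by a factor of order at least $\sqrt H$.

## 1 INTRODUCTION

An agent that is about to be deployed faces two kinds of uncertainty. Its trajectory will be random, and its model of the environment was learned from finitely many samples. A confidence interval (CI) for its return has to absorb both.

For a known Markov Decision Process (MDP), Sayedana et al. [2024] and Anonymous [2026] obtain such intervals from a martingale decomposition. The second paper uses two local statistics of the value function: its largest one-step deviation $K$ and its largest conditional standard deviation $\sigma$. The leading term of the radius has order $\sigma\sqrt H$, where $H$ is the effective horizon. Theorem 6 of that paper treats a value function estimated from $n$ samples per state. It assumes a sup-norm bound on the estimation error and multiplies this bound by about $\sqrt H$. No lower bound is given. We ask how far that theorem can be improved.

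Sup-norm bounds for policy evaluation are well understood, and they grow with the logarithm of the number of states [Azar et al., 2013, Pananjady and Wainwright, 2019, Zurek and Chen, 2026]. A CI for one infinite trajectory needs the value at only one state. One might therefore expect to avoid the union bound and to reach the Bernstein-type radius $\sigma\sqrt H+H(\sigma/\sqrt n+K/n)$. We show that no method achieves this.

$$
\begin{aligned}
&1\to\bullet\to\bullet\to\cdots\to\bullet\to\oplus\\
&2\to\bullet\to\bullet\to\cdots\to\bullet\to\ominus
\end{aligned}
$$

*Figure 1: Two corridors with randomly labeled states. The agent follows an arrow with probability $p$ and otherwise stays in place. Only the two absorbing states give a reward.*

To see the obstacle, take $p=1/2$ in Figure 1 and let the absorbing states have values close to $\pm KH$. A wasted step costs about a fraction $1/H$ of the prize, so the one-step deviations are about $K$. A state shows only self-loops in the data with probability $2^{-n}$. If the corridors have many more than $2^n$ states, both are broken in the data, and the data do not reveal which prize belongs to which start. If they have many fewer than $H$ states, the deployed agent collects its prize almost undiscounted. The interval must then stretch from about $-KH$ to about $+KH$. We prove that, with $p$ tuned, this example is asymptotically the worst case whenever its contribution dominates.

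**Contributions:** We give a lower bound for all interval procedures, based on Figure 1. For discrete MDPs with known bounded rewards and given bounds $K$ and $\sigma$, we give CIs that hold for every $n\ge1$ and stay bounded as the number of states grows. The two sides match up to constant factors at a fixed confidence level, and with the exact constant in two asymptotic regimes. Lastly, we quantify what is lost by passing through a sup-norm bound.

**Notation:** Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $x\wedge y=\min\{x,y\}$ and $x_+=\max\{x,0\}$, and $x\sim y$ means $x/y\to1$. The standard normal distribution function is $\Phi$, and $z_\delta=\Phi^{-1}(1-\delta/2)$.

## 2 PROBLEM FORMULATION

### 2.1 ENVIRONMENT AND VALUE STATISTICS

Fix an MDP with discount factor $\gamma$ and a deterministic stationary policy $\pi$. Let $P$ and $r$ be the kernel and the reward that $\pi$ induces on the state space $\mathcal S$. The initial state $S_0$ may be random. The following assumption is in force throughout.

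**Assumption 1.** *The set $\mathcal S$ is finite or countable, $r$ is known and bounded, and $\gamma\in[1/2,1)$.*

None of our bounds depends on $\|r\|_\infty$. The return process and the value function are

$$R_T=\sum_{t=0}^{T-1}\gamma^tr(S_t),\qquad V(s)=\mathbb E[R_\infty\mid S_0=s].$$

Set $H=\gamma/(1-\gamma)\ge1$ and $h_T=\sum_{t=1}^T\gamma^{2t}$, so that $H/3\le h_\infty\le H/2$. When $T=\infty$, terms carrying a factor $\gamma^T$ are omitted.

The value innovation is $N(s,s')=V(s')-PV(s)$. As in Anonymous [2026], $K^\pi$ is the supremum of $|N(s,s')|$ over reachable $s$ and all $s'$ with $P(s,s')>0$. Likewise, $\bar\sigma^\pi$ is the supremum over reachable $s$ of the standard deviation of $N(s,\cdot)$ under $P(s,\cdot)$.

**Definition 1.** *Let $2\le m\le\infty$ and $0<\sigma\le K\le\infty$, with $\sigma$ finite. The class $\mathfrak M(m,K,\sigma)$ consists of all models with $|\mathcal S|\le m$, $K^\pi\le K$ and $\bar\sigma^\pi\le\sigma$.*

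The case $\sigma=K$ means that only $K$ is given. The case $K=\infty$ means that only $\sigma$ is given.

### 2.2 DATA AND MINIMAX RADIUS

The data $\mathcal D$ consist of independent samples $X_{s,1},\dots,X_{s,n}$ from $P(s,\cdot)$ for every $s\in\mathcal S$. They are independent of the deployed trajectory $\{S_t\}_{t\ge0}$. Let $\hat P$ be the empirical kernel and let $\hat V=(I-\gamma\hat P)^{-1}r$ be the plug-in value function.

An *interval rule* knows everything about the model except $P$. It observes $\mathcal D$ and $S_0$, may randomize, and outputs an interval. The radius of an interval is half its length.

**Definition 2.** *A rule is valid at level $\delta$ if its interval contains $R_\infty$ with probability at least $1-\delta$ in every model of $\mathfrak M(m,K,\sigma)$. The minimax radius $\rho^*$ is the infimum of all $\rho$ for which some valid rule always has radius at most $\rho$.*

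Our results are expressed through

$$M=\max\Big\{e,\ m\wedge\frac Hn\Big\},\qquad \ell=\log M,\qquad \kappa(w)=e^{w/n}-1,$$

$$\beta(w)=\min\Big\{K,\ K\kappa(w),\ \sigma\sqrt{\kappa(w)}\Big\}.\tag{1}$$

When $K=\infty$, the first two entries of (1) are dropped. For $\ell\le n$, the quantity $\beta(\ell)$ has the order of $\min\{K\ell/n,\ \sigma\sqrt{\ell/n}\}$.

## 3 MAIN RESULTS

We start with the lower bound and then give intervals that match it. Combining the two yields the order of $\rho^*$ and, in two regimes, its leading constant.

### 3.1 A LOWER BOUND FOR EVERY RULE

The first theorem also covers rules whose width depends on the data.

**Theorem 1.** *Let $\epsilon\in(0,1)$ and suppose that $w:=\ell-\log(10/\epsilon^3)\ge1$. For every rule that is valid at level $\delta$, there is a finite model in $\mathfrak M(m,K,\sigma)$ in which, with probability at least $1-2\delta-3\epsilon$, the radius is at least*

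$$(1-\epsilon)H\beta(w).$$

See Appendix B.2 for the proof.

All models in the proof share the same values of $K^\pi$ and $\bar\sigma^\pi$. The bound therefore persists if the rule is told these statistics exactly.

### 3.2 INTERVALS WITHOUT A UNION BOUND

The plug-in error is an average of one-step sampling errors, weighted by the time that the empirical chain spends in each state. The weights depend on the same samples, and they favor states whose samples make the chain linger. Lemma 1 in Appendix B.1 describes this selection effect exactly. It leads to the following intervals.

**Theorem 2.** *Consider any model in $\mathfrak M(m,K,\sigma)$, any $n\ge1$ and any $\delta\in(0,1)$.*

1. *Let $K<\infty$, $1\le T\le\infty$ and $L=\log(72/\delta)$. With probability at least $1-\delta$,*

$$\begin{aligned}\big|R_T-\big(\hat V(S_0)-\gamma^T\hat V(S_T)\big)\big|\le{}&\sigma\sqrt{2h_TL}+\tfrac23KL\\&+(1+\gamma^T)H\Big(\sigma\sqrt{\frac{2L}n}+\frac{7K(\ell+L)}n\Big).\end{aligned}\tag{2}$$

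2. *Let $K\le\infty$. With probability at least $1-\delta$,*

$$|R_\infty-\hat V(S_0)|\le\Big(1+\frac{180}{\delta\sqrt{n\wedge\ell}}\Big)H\beta(\ell)+\frac{2\sigma H}{\delta\sqrt n}+\sigma\sqrt{\frac H\delta}.\tag{3}$$

See Appendix B.3 for the proof.

Bound (2) is logarithmic in $1/\delta$. The purpose of (3) is its coefficient of $H\beta(\ell)$, which tends to one as $n\wedge\ell\to\infty$.

### 3.3 THE MINIMAX RADIUS

**Theorem 3.** *Let $\delta\le1/10$. The following statements hold for all $n,H\ge1$ and every class in Definition 1.*

1. *With $\Psi=\sigma\sqrt H+\sigma H/\sqrt n+H\beta(\ell)$,*

$$c\,\Psi\le\rho^*\le\frac C\delta\,\Psi.$$

2. *If $\sigma=K$, then $\rho^*$ is within absolute constant factors of*

$$KH\min\Bigg\{1,\ \sqrt{\frac{\log(1/\delta)}H}+\sqrt{\frac{\log(1/\delta)}n}+\frac\ell n\Bigg\}.$$

See Appendix B.4 for the proof.

The first term of $\Psi$ comes from the randomness of the trajectory, and the second from ordinary sampling noise. The third comes from stuck states. The next theorem treats the two cases in which one of the last two terms dominates.

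**Theorem 4.** *Fix $\delta\in(0,1/2)$, and let $(m,K,\sigma,H,n)$ vary along any sequence with $n\to\infty$.*

1. *If $\sqrt n\,\beta(\ell)/\sigma\to\infty$, then $\rho^*\sim H\beta(\ell)$.*
2. *If $\sqrt n\,\beta(\ell)/\sigma\to0$ and $n/H\to0$, then $\rho^*\le(1+o(1))\,z_\delta\sigma H/\sqrt n$. If in addition $K/\sigma\to\infty$, then $\rho^*\sim z_\delta\sigma H/\sqrt n$.*

See Appendix B.5 for the proof.

Every upper bound in Theorems 3 and 4 is attained by an interval centered at $\hat V(S_0)$. When only one statistic is given, the formulas become simple.

**Corollary 1.** *Fix $\delta\in(0,1/2)$, let $m=\infty$, and let $H\to\infty$.*

1. *If $\sigma=K$ and $n=o(\log^2H)$, then*
$$\rho^*\sim KH\min\{1,\ H^{1/n}-1\}.$$
*In particular, $\rho^*\sim KH$ whenever $1\le n\le\log_2H$.*
2. *If $K=\infty$, $n/\log H\to\infty$ and $n/H\to0$, then*
$$\rho^*\sim\sigma H\sqrt{\frac{\log(H/n)}n}.$$

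See Appendix B.6 for the proof.

## 4 THE COST OF A SUP-NORM ERROR BOUND

Theorem 6 of Anonymous [2026] starts from an estimator $\tilde V$ and a number $U(n,\delta)$ such that

$$\mathbb P\big(\|\tilde V-V\|_\infty\le U(n,\delta)\big)\ge1-\delta.\tag{4}$$

Both radii in that theorem are at least $U(n,\delta/2)\sqrt{2h_T\log(4/\delta)}$. To compare them with $\rho^*$ we need a lower bound on $U$. Pananjady and Wainwright [2019, Theorem 2] prove one in expectation when $n$ is at least of order $H\log m$. The following routine variant covers all $n$.

**Proposition 1.** *Let $\delta\le1/10$. If (4) holds throughout $\mathfrak M(m,K,\sigma)$, then*

$$U(n,\delta)\ge c\,\sigma H\min\Big\{1,\sqrt{\log(m/\delta)/n}\Big\}.$$

See Appendix B.7 for the proof.

For $m=\infty$, no such $U$ tends to zero as $n\to\infty$, whereas the sampling term of (2) does. For finite $m$, fix $\delta\le1/10$, take $\log m\le n\le H$, and let $T\to\infty$. Whatever estimator is used, the earlier radii are then at least $c\,\sigma H^{3/2}\sqrt{\log(m)/n}$. Theorem 3 gives $\rho^*\le(C/\delta)\,\sigma H\sqrt{\log(m)/n}$. The loss is thus of order at least $\sqrt H$. If also $K\ell\le\sigma\sqrt n$, it is of order at least $\sqrt{H\log m}$.

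## 5 NUMERICAL EXAMPLES

Both examples evaluate our formulas with $K=\sigma=1$ and $\delta=0.05$. No simulation is involved.

**Example 1.** *Let $\gamma=0.999$, $n=1000$ and $T=\infty$. The radius in (2) is below $269$ for any number of states. For $400$ states, Hoeffding's inequality and a union bound give $U(n,\delta/2)=H\sqrt{2\log(4m/\delta)/n}\approx144$. The resulting radii in Section 4 exceed $9500$.*

**Example 2.** *Let $H=10^6$ and $n=5$, and use Figure 1 with $1280$ corridor states and $p=1/2$. Apply inequality (11) below with $\epsilon=0.05$. For every valid rule there is a labeling under which the radius is at least $0.95H$ with probability above $0.69$. With one sample per state, radius $1.01H$ is already valid, because $|\hat V-V|\le KH$.*

## 6 DISCUSSION ON THE RESULTS

### 6.1 PRACTICAL IMPLICATIONS

When bounds on $K^\pi$ and $\bar\sigma^\pi$ are available, (2) needs only policy evaluation in the empirical model. Its radius stays bounded however many states the model has. The stuck-state term grows logarithmically, so it matters when the horizon is long and each state has few samples.

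The results have limits. The upper bounds require a discrete state space, a policy fixed before sampling, and prior bounds on the statistics. The lower bounds apply to any larger class of models, but they rely on the cap of $n$ samples per state. We determine the dependence on $\delta$ only for $\sigma=K$. We do not determine the leading constant outside the regimes of Theorem 4 and Corollary 1.

### 6.2 RELEVANT WORK

**Learning from a Generative Model:** For rewards in $[0,1]$, the optimal sup-norm rate was developed by Azar et al. [2013], Agarwal et al. [2020] and Li et al. [2020]. Zurek and Chen [2026] recently obtained sharp logarithmic factors. These guarantees are informative only when $n$ exceeds the horizon. The closest work is that of Pananjady and Wainwright [2019], who study the class defined by $\bar\sigma^\pi$. They find the sup-norm rate $\sigma H\sqrt{\log(m)/n}$, with a lower bound for $n$ at least of order $H\log m$. Our results cover every $n$, and the stuck-state term can dominate only when $n<H$. Kearns et al. [2002] obtain bounds that are free of $m$ by drawing fresh samples at each visit. Mannor et al. [2007] approximate the bias and variance of $\hat V$ for large samples. We are not aware of an earlier result containing the term $H\beta(\ell)$.

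**Proof Techniques:** Conditioning on all rows of $\hat P$ but one follows Agarwal et al. [2020] and Pananjady and Wainwright [2019]. The exponential variable in Lemma 1 is the device that James et al. [2009] use for normalized random measures. Viewing an error as a selection bias is in the spirit of Russo and Zou [2016]. Passing a tail bound through a conditional expectation follows Panchenko [2003], and Lemma 4 uses the method of Stein [1972]. The event that all samples coincide is a standard source of lower bounds in mean estimation [Devroye et al., 2016], where it has small probability. The corridor makes that event typical.

## 7 CONCLUSION

For discrete MDPs with known bounded rewards and given bounds on the value innovations, we found the order of the narrowest CI for the return that $n$ samples per state allow at a fixed confidence level. For $\log m\le n\le H$, the existing interval can be narrowed by a factor of order at least $\sqrt H$. It cannot always be narrowed to the usual Bernstein form, because a long trajectory meets states at which the data show no way out. When this effect dominates and $n\to\infty$, the plug-in estimator is asymptotically minimax, including the leading constant.

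---

# Proofs

## A BACKGROUND

**Fact 1** (Anonymous, 2026, Lemmas 2 and 3, Theorem 2, Corollary 1). For $T\le\infty$,

$$R_T-V(S_0)+\gamma^TV(S_T)=\sum_{t=1}^T\gamma^tN(S_{t-1},S_t)$$

is a sum of martingale differences. In $\mathfrak M(m,K,\sigma)$, its second moment is therefore at most $\sigma^2h_T$ and its absolute value is at most $KH$. With probability at least $1-2e^{-L}$, its absolute value is at most $\sigma\sqrt{2h_TL}+2KL/3$.

**Fact 2** (Bernstein; Boucheron et al., 2013, Theorem 2.10). Take $n$ i.i.d. centered variables with variance at most $v$ and absolute value at most $b$. Their average exceeds $\sqrt{2vt/n}+bt/(3n)$ in absolute value with probability at most $2e^{-t}$.

**Fact 3** (Bretagnolle–Huber; Tsybakov, 2009, Lemma 2.6). In any test between laws $P_0$ and $P_1$, the average of the two error probabilities is at least $\frac14e^{-\mathrm{KL}(P_0\|P_1)}$.

**Fact 4** (Paley–Zygmund). If $Z\ge0$ and $0<\mathbb EZ^2<\infty$, then $\mathbb P(Z\ge\lambda\mathbb EZ)\ge(1-\lambda)^2(\mathbb EZ)^2/\mathbb EZ^2$ for $\lambda\in[0,1]$.

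## B PROOFS OF THE MAIN RESULTS

### B.1 PRELIMINARY RESULTS

Fix a reachable state $s_0$ and define

$$\hat\mu(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\hat P^t(s_0,s),\qquad \bar N_s=\frac1n\sum_{i=1}^nN(s,X_{s,i}).$$

Almost surely, $\hat\mu$ is a probability measure on the reachable states. Let $J$ be a random state with $\mathbb P(J=s\mid\mathcal D)=\hat\mu(s)$. Subtracting the two Bellman equations gives $\hat V-V=\gamma\hat P(\hat V-V)+\gamma\bar N$. Hence

$$\Delta:=\frac{\hat V(s_0)-V(s_0)}H=\sum_s\hat\mu(s)\bar N_s=\mathbb E[\bar N_J\mid\mathcal D].\tag{5}$$

In particular, $|\Delta|\le K$. The key step is that the samples at the selected state $J$ are still conditionally i.i.d., from a tilted law.

**Lemma 1.** *On an extension of the probability space there are a $\sigma$-field $\mathcal G$, a variable $W\ge0$ and a law $Q$, with $J,W,Q$ measurable with respect to $\mathcal G$, such that:*

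1. *Given $\mathcal G$, the samples $X_{J,1},\dots,X_{J,n}$ are i.i.d. with law $Q$, and $Q\le e^{W/n}P(J,\cdot)$.*
2. *$\mathbb Ee^W\le m\wedge(H+1)\le2nM$.*
3. *$\mathbb Ee^{\theta W}\le3M/(1-\theta)$ for all $\theta\in[0,1)$.*

*Proof.* Let $u_s(x)$ be the expectation of $\gamma^{\tau_s}$ for the $\hat P$-chain started at $x$, where $\tau_s\ge0$ is the hitting time of $s$. The function $u_s$ depends only on the data $\mathcal D_{-s}$ at states other than $s$. Put

$$a_s=u_s(s_0),\qquad g_s=1-u_s,\qquad\bar g_s=\frac1n\sum_ig_s(X_{s,i}).$$

The expected discount over one return to $s$ is $\gamma(1-\bar g_s)$. Summing over returns gives

$$\hat\mu(s)=\frac{(1-\gamma)a_s}{1-\gamma(1-\bar g_s)}=\frac{a_s}{1+H\bar g_s}=\int_0^\infty a_se^{-\lambda}\prod_{i=1}^ne^{-\lambda Hg_s(X_{s,i})/n}\,d\lambda.\tag{6}$$

**Proof of Part 1:** Given $(\mathcal D,J)$, draw $\Lambda$ from the exponential law with rate $1+H\bar g_J$. The integrand in (6) is then the joint density of $(J,\Lambda)$ given $\mathcal D$. Let $\mathcal G$ be generated by $(J,\Lambda,\mathcal D_{-J})$, and set

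$$\psi_s(\lambda)=\sum_xP(s,x)e^{-\lambda Hg_s(x)/n},\qquad W_s(\lambda)=-n\log\psi_s(\lambda),\qquad W=W_J(\Lambda).$$

The integrand factorizes over the samples at $s$. By Bayes' rule, the samples at $J$ are therefore i.i.d. given $\mathcal G$, with law

$$Q(x)=P(J,x)e^{-\Lambda Hg_J(x)/n}/\psi_J(\Lambda)\le e^{W/n}P(J,x).$$

**Proof of Part 2:** Integrating out the samples at $s$ turns the product in (6) into $e^{-W_s(\lambda)}$. So, for every measurable $\varphi\ge0$,

$$\mathbb E[e^W\varphi(W)]=\mathbb E\sum_sa_s\int_0^\infty e^{-\lambda}\varphi(W_s(\lambda))\,d\lambda.\tag{7}$$

Take $\varphi=1$. Each $a_s$ is at most $1$. Also, different states have different hitting times when these are finite, so $\sum_sa_s\le\sum_{t\ge0}\gamma^t=H+1$.

**Proof of Part 3:** Let $b_s=\sum_xP(s,x)g_s(x)$ and $H'=\max\{1,H/n\}$. Conditional Jensen's inequality in (6) gives $\mathbb E\sum_sa_s/(1+Hb_s)\le1$. We claim that for $w>0$,

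$$\int_0^\infty e^{-\lambda}\mathbb 1\{W_s(\lambda)\le w\}\,d\lambda\le\frac{1+2wH'}{1+Hb_s}.$$

If $nb_s<2w$, the right side is at least $1$. Otherwise, use $e^{-yg}\le1-g(1-e^{-y})$ for $g\in[0,1]$, which yields $W_s(\lambda)\ge nb_s(1-e^{-\lambda H/n})$. Then $W_s(\lambda)\le w$ forces $1-e^{-\lambda H/n}\le w/(nb_s)\le1/2$, and hence $\lambda\le2w/(Hb_s)$. The integral is at most $1\wedge\frac{2w}{Hb_s}\le\frac{1+2w}{1+Hb_s}$, which proves the claim.

By (7), it follows that $\mathbb E[e^W\mathbb 1\{W\le w\}]\le1+2wH'$. Integrating against $(1-\theta)e^{-(1-\theta)w}dw$ gives $\mathbb Ee^{\theta W}\le3H'/(1-\theta)$. Part 2 gives $\mathbb Ee^{\theta W}\le m$. It remains to note that $m\wedge H'\le M$. □

**Lemma 2.** *For $N=N(J,\cdot)$, we have $|\mathbb E_QN|\le\beta(W)$ and $(\mathbb E_QN^2)^{1/2}\le\sigma+\beta(W)$.*

*Proof.* Write $\kappa=\kappa(W)$ and $P=P(J,\cdot)$, and let $q=dQ/dP\in[0,1+\kappa]$. Since $\mathbb E_PN=0$,

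$$\mathbb E_QN=\mathbb E_P[(q-1-\kappa)N]=\mathbb E_P[(q-1)N].$$

In absolute value, these three expressions are at most $K$, $K\kappa$ and $\sigma(\mathbb E_Pq^2-1)^{1/2}\le\sigma\sqrt\kappa$, respectively. Next, $(\mathbb E_QN^2)^{1/2}\le K\wedge\sigma\sqrt{1+\kappa}$. This is at most each of $\sigma+K$, $\sigma+K\kappa$ and $\sigma+\sigma\sqrt\kappa$. □

We record three further estimates. Lemma 1 with $\theta=1/2$ gives

$$\mathbb P(W>2\ell+2t)\le6e^{-t}.\tag{8}$$

Convexity of $\kappa$ gives

$$\beta(w)\le Kw/(n\log2).\tag{9}$$

Finally, $\beta$ is nondecreasing, $\beta/\kappa$ is nonincreasing, and $1-e^{-x}\ge(1\wedge x)/2$. So, for $w>0$ and $t\ge0$,

$$1\le\frac{\beta(w+t)}{\beta(w)}\le1+\frac{\kappa(t)}{1-e^{-w/n}}\le1+\frac{2n\kappa(t)}{n\wedge w},\qquad n\kappa(t)\le e^t-1.\tag{10}$$

### B.2 PROOF OF THEOREM 1

*Proof.* **The models.** Let $k\ge3$, $p=1-e^{-w/n}$ and $A=\beta(w)(H+1/p)$. The states are $1,\dots,k$ and two absorbing states $\oplus,\ominus$, and $S_0=1$. The rewards are $r(\oplus)=-r(\ominus)=(1-\gamma)A$, and zero elsewhere.

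A model is indexed by a bijection $f:\{1,\dots,k\}\to\{3,\dots,k,\oplus,\ominus\}$. From $i$, the chain moves to $f(i)$ with probability $p$ and otherwise stays. States $1$ and $2$ have no preimage. Their orbits are therefore disjoint paths, one ending at $\oplus$ and the other at $\ominus$. All other states lie on cycles.

We have $|V|\le A$, and the Bellman equation gives $V(i)=\frac{Hp}{1+Hp}V(f(i))$. Hence

$$|V(f(i))-V(i)|\le A/(1+Hp)=\beta(w)/p,$$

with equality at the last corridor state of each path. Since $p/(1-p)=\kappa(w)$, every model has

$$K^\pi=\max\{\beta(w),\ \beta(w)/\kappa(w)\}\le K,\qquad\bar\sigma^\pi=\beta(w)/\sqrt{\kappa(w)}\le\sigma.$$

**Both paths are broken.** Draw $f$ uniformly. Generate the samples at each state $i\le k$ from $n$ independent coins with success probability $p$, also independent of $f$. Call $i$ *stuck* if all its coins fail, which has probability $e^{-w}$. Let $\mathcal O$ consist of all the coins, the arrows $i\to f(i)$ at states that are not stuck, and the rule's own randomness. The interval is a function of $\mathcal O$.

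Revealing $f$ along the path from $1$ shows that this path has exactly $j\le k-1$ corridor states with probability $\frac{2(k-j)}{k(k-1)}\le\frac2k$. So it has no stuck state with probability at most $\frac2k\sum_{j\ge1}(1-e^{-w})^j\le2e^w/k$. The same holds for the path from $2$. Let $\mathcal B$ be the event that both paths contain a stuck state. It is determined by $\mathcal O$, and $\mathbb P(\mathcal B)\ge1-4e^w/k$.

**The sign is hidden.** Given $\mathcal O$, the bijection $f$ is uniform among those that agree with the revealed arrows. Follow the revealed arrows backward from $\oplus$ as far as possible, and call the state reached $x_\oplus$. Define $x_\ominus$ in the same way. On $\mathcal B$, these two states are the images of the last stuck states on the two paths.

Exchanging the values $x_\oplus$ and $x_\ominus$ of $f$ is therefore an involution on the bijections that agree with $\mathcal O$. It exchanges the endpoints of the two paths. Hence, given $\mathcal O$ and on $\mathcal B$, the path from $1$ ends at $\oplus$ with probability exactly $1/2$.

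**Conclusion.** The return equals $\pm A\gamma^\tau$, where the sign is that of the endpoint and the absorption time $\tau$ satisfies $\mathbb E\tau\le k/p$. If $\tau\le\epsilon H$, then $\gamma^\tau\ge1-(1-\gamma)\tau\ge1-\epsilon$. In that case $|R_\infty|\ge y:=(1-\epsilon)H\beta(w)$.

Let $\mathcal E$ be the event that the radius is below $y$. On $\mathcal E$, the interval is disjoint from $[y,\infty)$ or from $(-\infty,-y]$. If $k+2\le m$, validity and Markov's inequality give $\delta\ge\frac12\mathbb P(\mathcal E\cap\mathcal B)-k/(\epsilon pH)$. Thus

$$\mathbb P(\mathcal E)\le2\delta+\frac{4e^w}k+\frac{2k}{\epsilon pH}.\tag{11}$$

Up to here, any $w>0$ is allowed. Now take $w$ as in the theorem, so that $M=m\wedge(H/n)$. Choose $k=\lceil4e^w/\epsilon\rceil\le5e^w/\epsilon=\epsilon^2M/2$. Then $k+2\le M\le m$. Since $p\ge1/(2n)$, we also have $k/p\le\epsilon^2nM\le\epsilon^2H$. The right side of (11) is thus at most $2\delta+3\epsilon$. This holds on average over $f$, and hence for some $f$. □

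### B.3 PROOF OF THEOREM 2

*Proof.* The states $S_0$ and $S_T$ are reachable and independent of $\mathcal D$. Bounds for a fixed $s_0$ therefore apply to each of them by conditioning.

**Proof of Part 1:** Apply Fact 2 given $\mathcal G$, using Lemmas 1 and 2. With probability at least $1-2e^{-t}$,

$$|\bar N_J|\le\beta(W)+(\sigma+\beta(W))\sqrt{\frac{2t}n}+\frac{2Kt}{3n}\le\sigma\sqrt{\frac{2t}n}+2\beta(W)+\frac{7Kt}{6n}.$$

The second step uses $\sqrt{2x}\le1+x/2$ and $\beta\le K$. By (8) and (9), for all $t\ge0$,

$$\mathbb P(|\bar N_J|>\zeta(t))\le8e^{-t},\qquad\zeta(t):=\sigma\sqrt{2t/n}+7K(\ell+t)/n.$$

The function $\zeta$ is increasing and concave. By (5) and Jensen's inequality,

$$\mathbb E(|\Delta|-\zeta(t))_+\le\sum_{j\ge0}8e^{-t-j}\big(\zeta(t+j+1)-\zeta(t+j)\big)\le\frac{8e^{-t}}{1-e^{-1}}\big(\zeta(t+1)-\zeta(t)\big).$$

Markov's inequality with $t=L-1$ gives $\mathbb P(|\Delta|>\zeta(L))\le35e^{-L}$. Use this at $S_0$ and at $S_T$, and add Fact 1. The total failure probability is at most $72e^{-L}=\delta$.

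**Proof of Part 2:** Let $\omega=n\wedge\ell\ge1$ and $W'=(W-\ell)_+$. We first show that

$$\mathbb E[n\kappa(W')]\le9\log(11\omega).\tag{12}$$

Suppose that $n\le2\ell$. Lemma 1 gives $\mathbb Ee^{W'}\le1+2n\le3n$, so $\mathbb Ee^{W'/n}\le(3n)^{1/n}$. Since $e^x-1\le2x$ on $[0,\log3]$, the left side of (12) is at most $2\log(3n)\le2\log(6\omega)$.

Suppose that $n>2\ell$, and put $\theta=1-1/(2\ell)\ge1/2$. Lemma 1 gives $\mathbb Ee^{\theta W'}\le1+6\sqrt e\,\ell\le11\ell$, so $\mathbb Ee^{W'/n}\le(11\ell)^{2/n}$. Here $2\log(11\ell)/n\le\log11$, and $e^x-1\le4.5x$ on $[0,\log11]$. This proves (12).

By (10) and (12),

$$d:=\mathbb E(\beta(W)-\beta(\ell))_+\le18\beta(\ell)\log(11\omega)/\omega\le44\beta(\ell)/\sqrt\omega.$$

Lemma 2 bounds the conditional mean and standard deviation of $\bar N_J$. With (5), it yields

$$\mathbb E(|\Delta|-\beta(\ell))_+\le d+\frac{\sigma+\beta(\ell)+d}{\sqrt n}\le\frac\sigma{\sqrt n}+\frac{90\beta(\ell)}{\sqrt\omega}.$$

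Apply Markov's inequality at level $\delta/2$. By Fact 1 and Chebyshev's inequality, $|R_\infty-V(S_0)|>\sigma\sqrt{H/\delta}$ has probability at most $\delta/2$. Together these give (3). □

### B.4 PROOF OF THEOREM 3

We use a *coin model* with states $\pm1$ and reward $r(s)=as$, where $a=\sigma/2$. Its kernel is $P(s,\pm1)=(1\pm\theta)/2$ with $|\theta|\le1/2$. Then $V(s)=as+a\theta H$ and $N(s,s')=a(s'-\theta)$, so the model lies in the class.

For $\theta>0$, the divergence between the data laws at $\theta$ and $-\theta$ is $2n\theta\log\frac{1+\theta}{1-\theta}\le5n\theta^2$. For $x\le1/10$, set

$$\theta_x=\min\big\{1/2,\ \sqrt{\log(1/x)/(60n)}\big\}.$$

By Fact 3, every test between $\theta_x$ and $-\theta_x$ has

$$\text{average error}\ \ge\ \tfrac14x^{1/12}>2x.\tag{13}$$

**Lemma 3.** *If $\delta\le1/10$ and $L=\log(1/\delta)$, then $\rho^*\ge c\,\sigma H\min\{1,\sqrt{L/H}+\sqrt{L/n}\}$.*

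*Proof.* Take $\theta=0$ and $S_0=1$. Then $R_\infty=a+aY$, where $Y=\sum_{t\ge1}\gamma^tS_t$ is independent of the interval. Let $k=\lfloor H\wedge\log_{10}(1/\delta)\rfloor\ge1$. Split $Y$ into independent sums $Y_1,\dots,Y_k$ according to $t$ modulo $k$. Then

$$\mathbb EY_j^2\ge\frac1{\gamma^{-2k}-1}\ge\frac1{e^{2k/H}-1}\ge\frac H{7k},\qquad\mathbb EY_j^4\le3(\mathbb EY_j^2)^2.$$

Fact 4 with $\lambda=1/5$ and symmetry give $\mathbb P(Y_j\ge\sqrt{H/(35k)})\ge8/75>1/10$. So each of the events $\pm Y\ge\sqrt{kH/35}$ has probability above $10^{-k}\ge\delta$. An interval of radius below $a\sqrt{kH/35}$ misses one of these two tails entirely. Hence $\rho^*\ge a\sqrt{kH/35}$.

Next, take a valid rule of radius at most $\rho$, in any coin model. If its midpoint is farther than $\rho+a\sqrt H$ from $V(1)$, Chebyshev's inequality shows that it misses $R_\infty$ with conditional probability at least $1/2$. So this event has probability at most $2\delta$. If $\rho+a\sqrt H<a\theta_\delta H$, the midpoint would give a test that contradicts (13). Thus $\rho^*+a\sqrt H\ge a\theta_\delta H$.

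The first bound gives $a\sqrt H\le6\rho^*$, so $\rho^*\ge a\theta_\delta H/7$. The two bounds on $\rho^*$ imply the lemma. □

*Proof of Theorem 3.* We first show that $\rho^*\ge cH\beta(\ell)$. If $\ell\ge1+\log640$, this follows from Theorem 1 with $\epsilon=1/4$ and from (10). Otherwise $\beta(\ell)\le\sigma\sqrt{e^\ell/n}\le C\sigma/\sqrt n$, and Lemma 3 applies.

This bound and Lemma 3 give both lower bounds. For Part 2, note that $\beta(\ell)=K(1\wedge\kappa(\ell))\ge K\min\{1,\ell/n\}$ when $\sigma=K$.

The upper bound in Part 1 follows from (3). In Part 2, use (2) with $T=\infty$ when the minimum is below $1$. Otherwise use $|R_\infty-\hat V(S_0)|\le2KH$, which follows from Fact 1 and (5). □

### B.5 PROOF OF THEOREM 4

Part 2 needs a normal comparison that is uniform over the class.

**Lemma 4.** *Take any sequence of models and reachable states $s_0$ for which $\eta:=K\ell/(\sigma\sqrt n)\to0$. Then, for every $x>0$,*

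$$\limsup\mathbb P\big(|\Delta|\ge x\sigma/\sqrt n\big)\le2(1-\Phi(x)).$$

*Proof.* Rescale so that $\sigma=1$. Then $K/\sqrt n\le\eta$ and $\ell/\sqrt n\le\eta$. All sums below run over reachable states. Let $v_s\le1$ be the variance of $N(s,\cdot)$, and put

$$Y_s=\sqrt n\,\bar N_s,\qquad Z=\sqrt n\,\Delta=\sum_s\hat\mu(s)Y_s,\qquad\Sigma=\sum_s\hat\mu(s)^2v_s\in[0,1].$$

By Lemma 2, (8) and (9),

$$\mathbb EZ^2\le\mathbb EY_J^2\le\mathbb E\big[n\beta(W)^2+(1+\beta(W))^2\big]=O(1).$$

Fix $t\in\mathbb R$, a Lipschitz function $\varphi$ on $[0,1]$, and $B\ge1$. Constants in $O(\cdot)$ may depend only on $t$ and $\varphi$. Let $\chi(y)=B\tanh(y/B)$, so that $|\chi|\le B$, $|\chi'|\le1$, $|\chi''|\le1$ and $|1-\chi'(y)|\le|y|/B$. Define

$$\tilde Z=\sum_s\hat\mu(s)\chi(Y_s),\qquad F=e^{it\tilde Z}\varphi(\Sigma).$$

Then $\mathbb E|Z-\tilde Z|\le\mathbb EY_J^2/B=O(1/B)$.

**Step 1: Removing one sample.** Let $\xi_s=N(s,X_{s,1})$. A superscript $s$ marks a quantity recomputed after replacing $X_{s,1}$ by $s$ in $\hat P$ and deleting the term $\xi_s/\sqrt n$ from $Y_s$. Such quantities are independent of $X_{s,1}$. Put

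$$\alpha_s=\frac{Hg_s(X_{s,1})/n}{1+H\bar g_s}.$$

Since $g_s(s)=0$, equation (6) gives $\hat\mu(s)=(1-\alpha_s)\hat\mu^s(s)$. Moreover,

$$\sum_s\mathbb E[\hat\mu(s)\alpha_s]\le\frac1n,\qquad\sum_s\mathbb E[\hat\mu^s(s)-\hat\mu(s)]=\mathbb Ee^{W/n}-1=O(\ell/n).\tag{14}$$

The first bound follows from exchangeability of the samples at $s$. The identity holds because integrating out these samples in (6) now gives $\psi_s^{n-1}$ in place of $\psi_s^n$. The last step uses $\mathbb Ee^{W/n}\le(6M)^{2/n}$, from Lemma 1.

Let $\nu_x$ be the normalized discounted occupancy of $\hat P^s$ started at $x$. The resolvent identity gives

$$\hat\mu-\hat\mu^s=(H/n)\,\hat\mu(s)\,(\nu_{X_{s,1}}-\nu_s).$$

The strong Markov property gives $\nu_x\ge u_s(x)\nu_s$, so $\|\nu_x-\nu_s\|_1\le2g_s(x)$. Hence $\|\hat\mu-\hat\mu^s\|_1\le2\alpha_s$ and $|\Sigma-\Sigma^s|\le4\alpha_s$. Also,

$$\tilde Z-\tilde Z^s=\hat\mu^s(s)\big(\chi(Y_s)-\chi(Y_s^s)\big)+O(B\alpha_s).$$

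Taylor's formula now yields

$$F-F^s=it\,F^s\hat\mu^s(s)\chi'(Y_s^s)\frac{\xi_s}{\sqrt n}+O\Big(B\alpha_s+\frac{\xi_s^2}n\Big).\tag{15}$$

**Step 2: An approximate Stein identity.** By exchangeability, $\mathbb E[ZF]=\sqrt n\sum_s\mathbb E[\xi_s\hat\mu(s)F]$. By independence, $\mathbb E[\xi_s\hat\mu^s(s)F^s]=0$. With (14) and $|\xi_s|\le K$, these give

$$\mathbb E[ZF]=\sqrt n\sum_s\mathbb E[\xi_s\hat\mu(s)(F-F^s)]+O(\eta).$$

Insert (15). The remainder contributes $O(BK/\sqrt n)$, by (14) and $\mathbb E[\hat\mu(s)\xi_s^2]\le\mathbb E\hat\mu^s(s)$. In the main term, replacing $\hat\mu(s)$ by $\hat\mu^s(s)$ costs $O(K^2\ell/n)=O(\eta^2)$. We can then integrate out $\xi_s^2$, which gives

$$\mathbb E[ZF]=it\sum_s\mathbb E\big[v_s\hat\mu^s(s)^2\chi'(Y^s_s)F^s\big]+O(B\eta).$$

Replacing $\hat\mu^s(s)^2$ by $\hat\mu(s)^2$ costs $O(\ell/n)$. Furthermore, by (15),

$$|\chi'(Y_s^s)F^s-F|=O\big(|Y_s|/B+K/\sqrt n+B\alpha_s\big).$$

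Therefore $\mathbb E[(Z-it\Sigma)F]=O(B\eta+1/B)$. By Cauchy–Schwarz, replacing $\tilde Z$ by $Z$ inside $F$ costs $O(B^{-1/2})$. Let $\eta\to0$ and then $B\to\infty$ to obtain

$$\mathbb E\big[(Z-it\Sigma)e^{itZ}\varphi(\Sigma)\big]\to0.\tag{16}$$

**Step 3: The limit.** Since $\mathbb EZ^2=O(1)$, the pairs $(Z,\Sigma)$ are tight and $Z$ is uniformly integrable. For any subsequential limit $(Z_*,\Sigma_*)$, the expectation in (16) is therefore zero for all $t$ and $\varphi$. For fixed $u$, it follows that

$$t\mapsto\mathbb E\,e^{itZ_*+(t^2-u^2)\Sigma_*/2}$$

has zero derivative. Comparing $t=u$ with $t=0$ gives $\mathbb Ee^{iuZ_*}=\mathbb Ee^{-u^2\Sigma_*/2}$. So $Z_*$ is a mixture of centered normal laws with variances at most $1$. The portmanteau theorem completes the proof. □

*Proof of Theorem 4.* **Proof of Part 1:** Since $n\beta(\ell)^2/\sigma^2\le e^\ell$, the hypothesis forces $\ell\to\infty$, and hence $H/n\to\infty$. The right side of (3) is then $(1+o(1))H\beta(\ell)$. Conversely, fix $\epsilon$ with $2\delta+3\epsilon<1$. Theorem 1 and (10) give $\rho^*\ge(1-\epsilon-o(1))H\beta(\ell)$. Now let $\epsilon\to0$.

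**Proof of Part 2:** Both $K$ and $\sigma\sqrt{\kappa(\ell)}$ are at least $\sigma/\sqrt n$. So eventually $\beta(\ell)=K\kappa(\ell)\ge K\ell/n$, and $\eta\to0$. By Fact 1, $R_\infty-V(S_0)$ has root mean square at most $\sigma\sqrt H=o(\sigma H/\sqrt n)$. Lemma 4 applies to every sequence of models. Hence, for each $x>z_\delta$, the interval $\hat V(S_0)\pm x\sigma H/\sqrt n$ is eventually valid over the whole class.

Now let $K/\sigma\to\infty$. Suppose that along a subsequence there are valid rules of radius at most $x\sigma H/\sqrt n$, with $x<z_\delta$. Choose $y\in(x,z_\delta)$, and then $p_0\in(0,1)$ so small that

$$x':=y\sqrt{1-p_0}/(1+p_0)^2>x.$$

Consider states $\{0,1\}$ with $S_0=0$, $r(0)=0$, $r(1)=b:=\sigma/\sqrt{p_0}$, $P(0,1)=p\le p_0$ and $P(1,0)=1$. Then

$$V(0)=\frac{bHp}{1+\gamma p},\qquad V(1)-V(0)=\frac b{1+\gamma p}.$$

So $\bar\sigma^\pi\le b\sqrt p\le\sigma$ and $K^\pi\le b$, and these models eventually lie in the class.

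Fix $k$, and take $p_j=p_0-2jy\sqrt{p_0(1-p_0)/n}$ for $0\le j<k$. Consecutive values of $V(0)$ differ by at least $2x'\sigma H/\sqrt n$. Choosing the value nearest to the midpoint of the interval therefore identifies each $j$ with probability at least $1-\delta-o(1)$.

Let $P_j$ be the law of the data under $p_j$. Pointwise, $\max_jP_j\le P_0+\sum_{j\ge1}(P_j-P_{j-1})_+$. The $k$ success probabilities thus sum to at most $1+\sum_{j\ge1}\mathrm{TV}(P_j,P_{j-1})$. By the local limit theorem for binomial laws, each of these total variation distances tends to $2\Phi(y)-1$. Hence $1-\delta\le1/k+2\Phi(y)-1$. This fails for large $k$, because $y<z_\delta$. □

### B.6 PROOF OF COROLLARY 1

*Proof.* **Proof of Part 1:** Here $\beta(w)=K(1\wedge\kappa(w))$, so the claim is that $\rho^*\sim H\beta(\log H)$. By passing to subsequences, we may assume that $n$ is constant or that $n\to\infty$.

For constant $n$, Theorem 1 gives $\rho^*\ge(1-o(1))KH$. Equation (5) and Chebyshev's inequality give $\rho^*\le KH+K\sqrt{H/\delta}$.

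If $n\to\infty$, then $\ell=\log H-\log n\sim\log H$, and $\sqrt n\,\beta(\ell)/K\ge\min\{\sqrt n,\ell/\sqrt n\}\to\infty$. Theorem 4 gives $\rho^*\sim H\beta(\ell)$. Finally, $n\kappa(\log n)\le2\log n=o(n\wedge\ell)$, so (10) gives $\beta(\ell)\sim\beta(\log H)$.

**Proof of Part 2:** Here $\ell=\log(H/n)\to\infty$ and $\ell/n\to0$. Hence $\beta(\ell)\sim\sigma\sqrt{\ell/n}$, and Part 1 of Theorem 4 applies. □

### B.7 PROOF OF PROPOSITION 1

*Proof.* For finite $m$, take $k=\lfloor m/2\rfloor$ disjoint copies of the coin model, with $S_0$ uniform. Give the copies parameters $\pm\theta_{\delta/k}$ with independent uniform signs. If $U(n,\delta)<a\theta_{\delta/k}H$, then $\tilde V$ reveals all the signs with probability at least $1-\delta$.

The posterior law of the signs is a product measure, so the best decoder treats the copies separately. By (13), it succeeds with probability at most $(1-2\delta/k)^k\le e^{-2\delta}<1-\delta$. Hence $U(n,\delta)\ge a\theta_{\delta/k}H$, which gives the claim since $k\ge m/3$. For $m=\infty$, let $k\to\infty$. □
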